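\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\nn}{\mathcal{N}}

\title{A Second-Moment Proof that $\ell_1$-regularized Neural Networks\\ are Improperly Learnable in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We give a simpler proof of the theorem of Zhang, Lee and Jordan that their recursive kernel method learns neural networks with $k$ hidden layers and incoming weights of $\ell_1$-norm at most $L$. The algorithm and the complexity parameter $F(k,L)$ are unchanged. The original proof writes down the coordinates of every neuron in an iterated infinite-dimensional feature space. We instead pass one inequality about finite kernel matrices from layer to layer, using Cauchy--Schwarz and the fact that a variance is nonnegative. Substituting particular vectors into the same inequality then replaces both the representer theorem and the Rademacher bound for kernel classes.
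\end{abstract}

\section{Introduction}

Fitting the weights of a neural network is NP-hard even for very small architectures~\cite{blum}. Improper learning avoids this task: the learner may return any predictor whose risk is close to that of the best network. Livni et al.~\cite{livni} use this freedom to replace networks by polynomials. Their running time is a power of the input dimension whose exponent grows with the degree.

Shalev-Shwartz, Shamir and Sridharan~\cite{sss} avoid such powers for a single neuron, by using a multiple of the kernel $1/(2-\langle x,x'\rangle)$. They construct a feature map with one coordinate for every finite tuple of indices, exhibit a coefficient vector that represents the neuron, and compute its norm.

Zhang, Lee and Jordan~\cite{zlj} extend this result to any depth by composing the feature map with itself. At each layer they construct new coefficient vectors, verify that these represent the neurons, and bound their norms. This places all networks in a ball of a reproducing kernel Hilbert space (RKHS), whose radius $F(k,L)$ depends on neither the width nor the dimension. The representer theorem and the generalization bound for RKHS balls complete their proof.

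Later work adapts this approach to other classes. Goel et al.~\cite{goel} compose tuple-indexed feature maps of finite degree to learn ReLU networks. Bietti and Mairal~\cite{bietti} construct convolutional networks inside an RKHS, and Scetbon and Harchaoui~\cite{scetbon} let the kernel depend on the activation function. These papers aim at greater generality, and we know of no earlier proof of the theorem of~\cite{zlj} that is simpler than the original.

\subsection{Our contribution}

We prove the main theorem of~\cite{zlj} without a feature map or an RKHS. Fix finitely many inputs. Let $g$ be the vector of values that a network takes on them, and let $A$ be their kernel matrix. The proof rests on the inequality
\[
 (c^\top g)^2\le F(k,L)^2\; c^\top A c\qquad\text{for every vector }c.
\]
It says that $g/F(k,L)$ and $A$ are the mean and the second moment of some random vector. Multiplying independent copies of that vector raises both moments to the same entrywise power. The activation function and the kernel recursion are both power series, so one application of Cauchy--Schwarz carries the inequality to the next layer.

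This removes the iterated feature map, the coefficient vectors and all the multi-index calculations. It also removes the need for kernel theory afterwards. One choice of $c$ shows that the algorithm can match any network on the training set, and a random choice of $c$ bounds the Rademacher complexity. We quote only a general uniform convergence bound and a convergence rate for convex optimization. Neither concerns kernels or networks, and the original proof relies on results of both kinds as well.

The theorem, the algorithm and the plan of inducting over layers are due to~\cite{zlj}. Our tools are classical. The displayed inequality is the criterion for membership in an RKHS ball that goes back to Aronszajn~\cite{aronszajn} (see also~\cite{paulsen}). In that language, our step for one activation is a norm inequality for nonlinear transforms of the kind studied by Saitoh~\cite{saitoh}, though we prove it directly. Multiplying independent random vectors is a familiar proof of the Schur product theorem, and it underlies the random features of Kar and Karnick~\cite{kar} and Daniely et al.~\cite{daniely}. Our contribution is to combine these ideas into a short finite-dimensional proof.

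Section~\ref{sec:setup} states the assumptions. Section~\ref{sec:main} recalls the algorithm and derives the theorem from the inequality, which is proved in Appendix~\ref{sec:proof}.

\section{Problem Setup}
\label{sec:setup}

Let $\X$ be the Euclidean unit ball of $\R^d$. We describe a network $\nn$ with $k\ge1$ hidden layers, of arbitrary finite widths, through the inputs to its neurons:
\[
 g^{(0)}_i(x)=\langle w^{(0)}_i,x\rangle,\qquad
 g^{(p+1)}_i(x)=\sum_r w^{(p+1)}_{i,r}\,\sigma\big(g^{(p)}_r(x)\big)\quad(0\le p<k),\qquad
 \nn=g^{(k)}_1 .
\]

\begin{assumption}\label{assu:weights}
Inputs lie in $\X$. For every $i$, we have $\|w^{(0)}_i\|_2\le L$ and $\|w^{(p)}_i\|_1\le L$ for $1\le p\le k$. The class of such networks is denoted by $\nn_{k,L,\sigma}$.
\end{assumption}

The activation function has an expansion $\sigma(t)=\sum_{j\ge0}\beta_jt^j$. The complexity parameter of~\cite{zlj} is $F(k,L):=F_k$, where
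\begin{equation}\label{eq:F}
 F_0=L,\qquad F_{p+1}=H(F_p),\qquad
 H(\lambda)=L\Big(\sum_{j\ge0}2^{j+1}\beta_j^2\lambda^{2j}\Big)^{1/2}.
\end{equation}
To say that $F(k,L)$ is finite means that $F_0,\dots,F_k$ are finite. We leave aside the cases $L=0$ and $\sigma\equiv0$, in which every network vanishes. Thus every $F_p$ is positive.

The learner receives $n$ independent examples $(x_i,y_i)$ from an arbitrary distribution on $\X\times\R$. The risk and the empirical risk of a predictor $f$ are
\[
 R(f)=\E[\ell(f(x),y)]\qquad\text{and}\qquad R_n(f)=\frac1n\sum_{i=1}^n\ell(f(x_i),y_i).
\]
All predictors below take values in $[-B,B]$, where $B$ is the parameter of the algorithm.

\begin{assumption}\label{assu:loss}
For every label $y$, the function $\ell(\cdot,y)$ is convex and $\rho$-Lipschitz on $[-B,B]$. The risk of the zero predictor is finite.
\end{assumption}

The Lipschitz condition is implicit in~\cite{zlj}, which invokes a generalization bound from~\cite{sss} for a Lipschitz loss and does not display $\rho$. Section~\ref{sec:examples} shows that convexity alone would not suffice.

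\section{Algorithm and Theoretical Result}
\label{sec:main}

The recursive kernels are $K^{(0)}(x,x')=\langle x,x'\rangle$ and $K^{(p+1)}=1/(2-K^{(p)})$. The map $t\mapsto1/(2-t)$ sends $[-1,1]$ into itself. Hence $|K^{(p)}|\le1$ on $\X\times\X$, and
\begin{equation}\label{eq:geometric}
 K^{(p+1)}(x,x')=\sum_{j\ge0}2^{-(j+1)}\,K^{(p)}(x,x')^j .
\end{equation}
Induction on $k$ also gives $K^{(k)}(x,x')=\frac{k-(k-1)t}{k+1-kt}$ with $t=\langle x,x'\rangle$, so a kernel value costs $O(d)$ operations at any depth. The \emph{kernel matrix} of a list $z_1,\dots,z_m\in\X$ has entries $K^{(k)}(z_a,z_b)$.

\subsection{Algorithm}

Algorithm~\ref{alg} is the method of~\cite{zlj}. We allow its convex program to be solved up to an error of $\epsilon/2$, so the guarantee covers exact minimizers as well as the output of a numerical solver. Running time counts arithmetic operations and evaluations of a subgradient of $\ell$.

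\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{Examples $(x_i,y_i)_{i=1}^n$, loss $\ell$, depth $k$, radius $B$, accuracy $\epsilon$.}
Form the kernel matrix $G$ of $x_1,\dots,x_n$. For $\alpha\in\R^n$, write $f_\alpha=\sum_i\alpha_iK^{(k)}(x_i,\cdot)$.\;
Among the vectors with $\alpha^\top G\alpha\le B^2$, find one, $\widehat\alpha$, that minimizes $R_n(f_\alpha)$ to within $\epsilon/2$.\;
\KwOut{The predictor $\widehat f_n=f_{\widehat\alpha}$.}
\caption{The recursive kernel method of Zhang, Lee and Jordan}
\label{alg}
\end{algorithm}

\subsection{Main Result}

We work with the class of all functions that satisfy the inequality from the introduction.

\begin{definition}
A function $f:\X\to\R$ belongs to $\F_{k,B}$ if, for every finite list $z_1,\dots,z_m\in\X$ with kernel matrix $A$,
\begin{equation}\label{eq:key}
 \Big(\sum_{a=1}^m c_af(z_a)\Big)^2\le B^2\,c^\top Ac\qquad\text{for all }c\in\R^m.
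\end{equation}
\end{definition}

The next lemma is the only step that uses the structure of a network. Its proof is in Appendix~\ref{sec:proof}.

\begin{lemma}\label{lem}
If $F(k,L)$ is finite, then $\nn_{k,L,\sigma}\subset\F_{k,F(k,L)}$.
\end{lemma}

The left side of~\eqref{eq:key} is a square, so the lemma also shows that every kernel matrix is positive semidefinite. Consequently $\nn_{k,L,\sigma}\subset\F_{k,B}$ for all $B\ge F(k,L)$.

We use two textbook facts. The first is Theorem~26.5 of~\cite{ssbd} combined with the contraction lemma (Lemma~26.9 there), applied to $\ell$ and to $-\ell$. The second is Theorem~3.2 of~\cite{bubeck}.

\begin{fact}\label{fact:uc}
Let $\F$ be a class of functions $\X\to[-B,B]$ such that $\E_s\sup_{f\in\F}\frac1n\sum_is_if(x_i)\le\gamma$ for all $x_1,\dots,x_n$, where $s$ is uniform on $\{-1,1\}^n$. Let each $\ell(\cdot,y)$ be $\rho$-Lipschitz on $[-B,B]$ and vanish at $0$. Then, with probability at least $1-\delta$,
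\[
 \sup_{f\in\F}|R(f)-R_n(f)|\le2\rho\gamma+\rho B\sqrt{2\ln(4/\delta)/n}.
\]
\end{fact}

\begin{fact}\label{fact:opt}
Let $J$ be a convex function on a ball of radius $B$ in a Euclidean space. Run projected subgradient descent from the center, with subgradients of norm at most $\rho$ and step size $B/(\rho\sqrt T)$. Then the average of the first $T$ iterates minimizes $J$ on the ball to within $\rho B/\sqrt T$.
\end{fact}

We can now prove Theorem~1 of~\cite{zlj}, with explicit constants.

\begin{theorem}\label{thm}
Let $\epsilon>0$, $\delta\in(0,1)$ and $F(k,L)\le B<\infty$, and let Assumptions~\ref{assu:weights} and~\ref{assu:loss} hold. If $n\ge256\,\rho^2B^2\ln(4/\delta)/\epsilon^2$, then with probability at least $1-\delta$ every possible output of Algorithm~\ref{alg} satisfies
\[
 R(\widehat f_n)\le\inf_{\nn\in\nn_{k,L,\sigma}}R(\nn)+\epsilon .
\]
The algorithm can be run in time $O(n^2d+n^3)$. In particular, for $B=F(k,L)$ and fixed $\rho$, it needs $\mathrm{poly}(1/\epsilon,\log(1/\delta),F(k,L))$ examples and $\mathrm{poly}(d,1/\epsilon,\log(1/\delta),F(k,L))$ time.
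\end{theorem}

\begin{proof}
Subtracting $\ell(0,y)$ from the loss changes neither the algorithm nor any difference of risks, so we assume $\ell(0,y)=0$.

\medskip\noindent\emph{Every feasible $f_\alpha$ lies in $\F_{k,B}$.}
Apply Cauchy--Schwarz to the vectors $(\alpha,0)$ and $(0,c)$, using the positive semidefinite kernel matrix of $x_1,\dots,x_n,z_1,\dots,z_m$. This gives $(\sum_ac_af_\alpha(z_a))^2\le(\alpha^\top G\alpha)(c^\top Ac)$, and \eqref{eq:key} follows.

\medskip\noindent\emph{Every network agrees on the sample with a feasible $f_\alpha$.}
Let $v=(\nn(x_i))_{i=1}^n$. By Lemma~\ref{lem}, $(c^\top v)^2\le B^2c^\top Gc$ for all $c$. Taking $c\in\ker G$ shows that $v\perp\ker G$, so $v=G\alpha$ for some $\alpha$. Taking $c=\alpha$ then gives $\alpha^\top G\alpha\le B^2$. Therefore $R_n(\widehat f_n)\le R_n(\nn)+\epsilon/2$.

\medskip\noindent\emph{Generalization.}
A one-point list in~\eqref{eq:key} shows that $|f|\le B$ for $f\in\F_{k,B}$. Taking $c$ to be a random sign vector $s$ gives
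\[
 \E_s\sup_{f\in\F_{k,B}}\sum_is_if(x_i)\le B\,\E_s\sqrt{s^\top Gs}\le B\sqrt{\operatorname{tr}G}\le B\sqrt n .
\]
So Fact~\ref{fact:uc} applies with $\gamma=B/\sqrt n$.\footnote{The suprema are measurable: taking $c=(1,-1)$ shows that $\F_{k,B}$ consists of continuous functions on the compact set $\X$, so it has a countable uniformly dense subset.} With probability at least $1-\delta$, we have $|R-R_n|\le4\rho B\sqrt{\ln(4/\delta)/n}\le\epsilon/4$ on all of $\F_{k,B}$. On this event, every $\nn\in\nn_{k,L,\sigma}$ satisfies
\[
 R(\widehat f_n)\le R_n(\widehat f_n)+\epsilon/4\le R_n(\nn)+3\epsilon/4\le R(\nn)+\epsilon .
\]

\noindent\emph{Running time.}
Forming $G$ costs $O(n^2d)$. In the inner product $\alpha^\top G\alpha'$ on $\R^n/\ker G$, the feasible set is a ball of radius $B$, and projection onto it is a rescaling. If $q_i\in[-\rho,\rho]$ is a subgradient of $\ell(\cdot,y_i)$ at $(G\alpha)_i$, then $q/n$ is a subgradient of the objective at $\alpha$. Its norm is at most $\rho$ because $|G_{ij}|\le1$. By Fact~\ref{fact:opt}, $n$ steps give error at most $\rho B/\sqrt n\le\epsilon/2$, and each step costs $O(n^2)$.
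\end{proof}

\subsection{Examples}
\label{sec:examples}

If $\sigma$ is an entire function, then $|\beta_j|^{1/j}\to0$, so $H$ is finite everywhere and Theorem~\ref{thm} applies for all $k$ and $L$. This covers the three activations treated in~\cite{zlj}: the square $t^2$, the sigmoid-like function $\frac12(1+\operatorname{erf}(\sqrt\pi t))$, and the ReLU-like integral of the latter. For the square, $H(\lambda)=\sqrt8\,L\lambda^2$, so $F(k,L)$ is polynomial in $L$ at each fixed depth.

For labels in $[-1,1]$, the hinge, logistic and absolute losses have $\rho=1$, and the squared loss has $\rho=2(B+1)$. The bounds are polynomial in all four cases. To see that convexity alone is not enough, take the squared loss, $x\equiv0$, and equally likely labels $\pm M$ with $M>nB$. With probability at least $1/2$ the labels have nonzero sum, and their mean then exceeds $B$ in absolute value. The exact minimizer predicts an extreme feasible value $\pm B\sqrt{k/(k+1)}$, so its risk exceeds that of the zero network by at least $B^2/2$. Hence no sample size works for all distributions.

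\section{Conclusion}

The guarantee for the recursive kernel method follows from one inequality between the values of a network and a finite kernel matrix. The inequality passes through a layer because independent random vectors multiply both their means and their second moments. The function $H$ that governs the complexity is the factor lost in one use of Cauchy--Schwarz and one use of the triangle inequality.

\appendix

\section*{Appendix}
\section{Proof of Lemma~\ref{lem}}
\label{sec:proof}

Fix $z_1,\dots,z_m\in\X$. Identify each function with its vector of values at these points, and let $A_p$ be the matrix with entries $K^{(p)}(z_a,z_b)$. The superscript $\circ j$ denotes the entrywise $j$-th power, which has all entries $1$ when $j=0$. We show by induction on $p$ that every $g=g^{(p)}_i$ satisfies
\begin{equation}\label{eq:claim}
 (c^\top g)^2\le F_p^2\;c^\top A_pc\qquad\text{for all }c\in\R^m.
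\end{equation}
The case $p=k$ is the lemma. For $p=0$, Cauchy--Schwarz gives
\[
 (c^\top g)^2=\Big\langle w^{(0)}_i,\sum_ac_az_a\Big\rangle^2\le L^2\Big\|\sum_ac_az_a\Big\|_2^2=F_0^2\;c^\top A_0c .
\]

Suppose that \eqref{eq:claim} holds at a layer $p<k$. Take any $g=g^{(p)}_r$ and put $u=g/F_p$. Then $A_p-uu^\top$ is positive semidefinite, so it is the covariance of a Gaussian vector $X$ with mean $u$. Thus $\E[X]=u$ and $\E[XX^\top]=A_p$. The entrywise product $Y$ of $j\ge0$ independent copies of $X$ has $\E[Y]=u^{\circ j}$ and $\E[YY^\top]=A_p^{\circ j}$. Since $c^\top Y$ has nonnegative variance,
\begin{equation}\label{eq:powers}
 (c^\top u^{\circ j})^2\le c^\top A_p^{\circ j}c .
\end{equation}
Now expand $\sigma$ and apply Cauchy--Schwarz, followed by~\eqref{eq:powers}:
\begin{align*}
 \big(c^\top\sigma(g)\big)^2
 =\Big(\sum_{j\ge0}\beta_jF_p^{\,j}\;c^\top u^{\circ j}\Big)^2
 &\le\Big(\sum_{j\ge0}2^{j+1}\beta_j^2F_p^{2j}\Big)\Big(\sum_{j\ge0}2^{-(j+1)}\,c^\top A_p^{\circ j}c\Big)\\
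 &=\frac{F_{p+1}^2}{L^2}\;c^\top A_{p+1}c ,
\end{align*}
where the last equality uses \eqref{eq:F} and~\eqref{eq:geometric}. Finally, the $\ell_1$ bound on the weights gives $|c^\top g^{(p+1)}_i|\le L\max_r|c^\top\sigma(g^{(p)}_r)|$. This proves \eqref{eq:claim} at layer $p+1$. \qed

\end{document}
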